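# Individual Sparsity from Robustness in Multi Class Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi class linear model is individually sparse if each class uses few features, although the classes together may use many. We show that robustness to input noise is enough for such a model to exist. Suppose that some $c$-class linear model classifies $n$ examples in $[-1,1]^d$ correctly under every perturbation of $\ell_\infty$ norm below $\gamma$. Then a linear model with $O(\log^2 c\,\log(nc)/\gamma^2)$ features per class classifies the same examples correctly. No bound on the weights is assumed. For $\gamma$ below a constant and $n\ge(c/\gamma)^3$, this number is optimal in the worst case, up to a constant factor.

In the same regime we determine how much robustness sparsity costs. With $k\le c$ features per class, and $k$ above a fixed polynomial in $\log n$ and $1/\gamma$, the best noise radius that can be guaranteed is $\Theta(\gamma\log k/\log c)$. The upper bounds come from versions of Maurey's lemma that approximate all pairwise differences of a point set. As a consequence, for $1\le D\le\log_2 c$, any $c$ points of $\ell_1$ embed with distortion $O(D)$ into $\ell_1$ of dimension $O(c^{1/D}\log^5c)$.

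## 1 Introduction

Sparsity and robustness to noise are two common reasons for regularizing a linear model. With two classes they are closely connected. If a vector separates $n$ bounded examples and tolerates $\ell_\infty$ noise of size $\gamma$, then $O(\log n/\gamma^2)$ of its coordinates, sampled at random, also separate them. The sampled vector still tolerates noise of size $\gamma/2$.

With $c$ classes the model is a matrix with one column per class, and there are several kinds of sparsity. Vatashsky and Crammer [Vatashsky and Crammer, 2013] argued for *individual sparsity*, in which each class has a small feature set of its own, over the single shared set of group LASSO. They promoted it with the $\ell_{1,2}$ mixed norm, and related that norm to noise chosen separately for each class. The existence of a good individually sparse model was their modeling assumption.

In this work we derive that assumption from robustness to ordinary noise, where all classes see the same perturbed input. For inputs in $[-1,1]^d$ and $\ell_\infty$ noise of size $\gamma$, we prove that $O(\log^2c\,\log(nc)/\gamma^2)$ features per class are enough to fit the sample.

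For $\gamma$ below a constant and $n\ge(c/\gamma)^3$, we also construct a sample on which this many features are necessary, including the square on $\log c$. On the same sample a shared feature set must have size $\Omega(c\log n/\gamma^2)$. Thus robustness guarantees individual sparsity, and does not guarantee group sparsity.

Unlike the binary case, the sparse model may have to be much less robust than the original. On our sample, keeping a $1/D$ fraction of the noise radius requires $c^{\Omega(1/D)}/8$ features for some class. We give a second construction that matches this exponent, up to a constant factor, on every robust sample. It also yields a dimension reduction theorem for $\ell_1$.

**Related work:** Sparsifying one vector by sampling is Maurey's argument [Pisier, 1981]. It was applied to margins in [Schapire *et al.*, 1998], and the order $\log n/\gamma^2$ for two classes goes back to [Freund, 1995]. For several classes, ShareBoost [Shalev-Shwartz *et al.*, 2011] bounds the number of shared features by a norm of the weights, and [Ghane *et al.*, 2024] studies sparsification for Gaussian mixtures. Sparsifiers for subspaces of $\ell_1$ need no bound on the weights, but keep a number of coordinates linear in $c$ [Reis and Rothvoss, 2026]. Margins normalized separately for each pair of classes appear in [Tatsumi and Tanino, 2014; Hao *et al.*, 2024].

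Embedding $c$ points of $\ell_1$ into $\ell_1^m$ with distortion $D$ can require $m\ge c^{\Omega(1/D^2)}$ [Brinkman and Charikar, 2005; Lee and Naor, 2004]. The upper bound recorded in the survey [Naor, 2018] is $O(c/D)$, and we know of no earlier bound $c^{1-\Omega(1)}$ at constant distortion. Low dimensional embeddings for a limited range of distances were known [Ostrovsky and Rabani, 2002; Bartal and Gottlieb, 2016].

Our constructions use least-element lists [Cohen, 1997] and the associated random partitions [Calinescu *et al.*, 2005; Fakcharoenphol *et al.*, 2004]. The ideas of averaging over a long range of radii and of smoothing a map by random partitions come from [Fakcharoenphol *et al.*, 2003; Lee and Naor, 2005]. Our first lower bound sums squared second differences over scales, as in [Dorronsoro, 1985; Lee and Naor, 2004]. The second resembles the analysis of merging costs in [Bentley and Saxe, 1980].

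**Notation:** A model is a matrix $W\in\mathbb R^{d\times c}$ with columns $w_s$, and it predicts $\arg\max_s\langle w_s,x\rangle$. Inputs lie in $[-1,1]^d$, and $c\ge2$. We write $\rho(s,t)=\|w_s-w_t\|_1$. A model is *$k$-sparse* if each column has at most $k$ non-zero entries. It is *consistent* with a sample if on every example the correct class has the strictly highest score. The base of $\log$ is 2, and all implicit constants are absolute.

## 2 Individual Variable Selection under Shared Noise

**Definition 1** *A model $W$ has radius $\gamma>0$ at an example $(x,y)$ if*

$$\langle w_y-w_s,x\rangle\ \ge\ \gamma\|w_y-w_s\|_1\ >\ 0\qquad\text{for all } s\ne y .$$

*It has radius $\gamma$ on a sample if this holds at every example. A sample for which such a model exists is called $\gamma$-robust.*

By duality of $\ell_1$ and $\ell_\infty$, the condition says that $y$ is the unique prediction at $x+\delta$ whenever $\|\delta\|_\infty<\gamma$.

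If each class received its own perturbation, the gap between two scores would be at least $\gamma(\|w_y\|_1+\|w_s\|_1)$, and we could sparsify the columns one at a time. Under shared noise the gap may be only $\gamma\rho(y,s)$, which can be arbitrarily small compared with the norms of the columns. The approximation errors of nearby classes must then cancel, and they must do so at every scale of distances. Our two main theorems give the price of this cancellation.

**Theorem 1** *There is a constant $C\ge2$ such that the following holds for every $\gamma$-robust sample of $n$ examples.*

*(a) Some model with at most $C\log^2c\,\log(nc)/\gamma^2$ features per class has radius $\gamma/(C\log c)$ on the sample.*

*(b) For every $2\le K\le c$, some model with at most $CK\log^3c\,\log(nc)/\gamma^2$ features per class has radius $\gamma\log K/(C\log c)$ on the sample.*

**Theorem 2** *There is a constant $\gamma_0>0$ such that, for all $c\ge2$, $0<\gamma\le\gamma_0$ and $n\ge(c/\gamma)^3$, there is a $\gamma$-robust sample of at most $n$ examples, in dimension $O(c\log n/\gamma^2)$, with the following properties. If $V$ is a consistent $k$-sparse model, then*

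*(a) $k=\Omega(\log^2c\,\log n/\gamma^2)$;*

*(b) the radius of $V$ on the sample is at most $80\gamma\log(8k)/\log c$;*

*(c) $V$ has $\Omega(c\log n/\gamma^2)$ non-zero rows.*

In the range of Theorem 2 the two parts (a) match. To compare the parts (b), let $k_0=C\log^3c\,\log(nc)/\gamma^2$. For $k_0^2\le k\le c$ we may take $K=k/k_0\ge\sqrt k$. The best radius that can be guaranteed with $k$ features per class is therefore $\Theta(\gamma\log k/\log c)$.

We prove Theorem 1 in Section 3 and Theorem 2 in Section 5.

## 3 Analysis

Fix a model $W$. Equal columns will receive equal replacements, so we work with the distinct columns, on which $\rho$ is a metric. All estimates below remain valid if there are fewer than $c$ of them, and the case of one distinct column is trivial.

### 3.1 Representatives at every scale

Choose an ordering of the classes and number them accordingly. For $r>0$, let $z_r(s)$ be the first class whose distance from $s$ is at most $r$. This is a non-increasing step function of $r$, equal to $s$ for small $r$ and to $1$ for large $r$. Define

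$$\Lambda(s)=\{z_r(s):r>0\},\qquad L=\lceil\log(c(c+1))\rceil\ge3 .$$

The next lemma is known [Cohen, 1997; Fakcharoenphol *et al.*, 2004]. We include its short proof.

**Lemma 3** *At least half of all orderings satisfy $|\Lambda(s)|\le L$ for every $s$. For such an ordering and any $s,t$, the set $Z_{s,t}=\{r:z_r(s)\ne z_r(t)\}$ has Lebesgue measure at most $2L\rho(s,t)$.*

**Proof:** Rank the classes by distance from $s$, breaking ties in advance. Each member of $\Lambda(s)$ ranks ahead of all classes that precede it in the ordering. In a uniformly random ordering, the $i$th class has this property with probability $1/i$, independently over $i$. Hence $\mathbb E\,2^{|\Lambda(s)|}\le\prod_{i\le c}(1+1/i)=c+1$. Markov's inequality gives $\Pr[|\Lambda(s)|>L]\le1/(2c)$, and a union bound proves the first claim.

Suppose that $z=z_r(s)$ precedes $z_r(t)$. Then $\rho(s,z)\le r<\rho(t,z)\le\rho(s,z)+\rho(s,t)$. So $r$ lies in one of $|\Lambda(s)|$ intervals of length $\rho(s,t)$. The opposite case is symmetric. ■

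From now on we fix such an ordering. For every $K>1$,

$$w_s-w_1=\frac1{\ln K}\int_0^\infty\big(w_{z_r(s)}-w_{z_{Kr}(s)}\big)\frac{dr}{r}. \tag{1}$$

Indeed, the integral over $[a,b]$ equals $\int_a^{Ka}w_{z_r(s)}\frac{dr}r-\int_b^{Kb}w_{z_r(s)}\frac{dr}r$. This is $(w_s-w_1)\ln K$ when $a$ is small and $b$ is large.

### 3.2 Using the fewest features

Eq. (1) expands each column in a few unit vectors, with coefficients that change slowly from class to class.

**Lemma 4** *There are finitely many vectors $b_e$ with $\|b_e\|_1=1$, and real coefficients $\phi_e(s)$, such that $w_s-w_1=\sum_e\phi_e(s)b_e$ for all $s$. For each $s$, at most $2L$ coefficients are non-zero. Moreover, $|\phi_e(s)-\phi_e(t)|\le9\rho(s,t)$ for all $e,s,t$.*

**Proof:** Let $e=(z,z')$ range over ordered pairs of distinct classes, and set

$$b_e=\frac{w_z-w_{z'}}{\rho(z,z')},\qquad \phi_e(s)=\frac{\rho(z,z')}{\ln2}\int_0^\infty I\big[z_r(s)=z,\ z_{2r}(s)=z'\big]\frac{dr}r ,$$

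where $I[\cdot]$ is the indicator. The expansion is Eq. (1) with $K=2$. The pair $(z_r(s),z_{2r}(s))$ changes at most $2L-2$ times as $r$ grows, which bounds the number of non-zero coefficients.

Let $R_z(s)=\min_{z''<z}\rho(s,z'')$, with $R_1=\infty$. Then $z_r(s)=z$ exactly when $\rho(s,z)\le r<R_z(s)$. The indicator in $\phi_e(s)$ is therefore that of the interval $[r_-(s),r_+(s))$, where

$$r_-(s)=\max\{\rho(s,z),\tfrac12\rho(s,z')\},\qquad r_+(s)=\max\big\{r_-(s),\ \min\{R_z(s),\tfrac12R_{z'}(s)\}\big\}.$$

Both endpoints are finite and are 1-Lipschitz functions of $s$. The triangle inequality gives $r_+(s)\ge r_-(s)\ge\rho(z,z')/3$, so their natural logarithms are $3/\rho(z,z')$-Lipschitz. Hence $\phi_e=\rho(z,z')(\ln r_+-\ln r_-)/\ln2$ has Lipschitz constant at most $6/\ln2<9$. ■

**Theorem 5** *For every $W$ and every integer $q\ge1$ there is a random $2Lq$-sparse model $V$ with the following properties. It always satisfies $\|v_s-v_t\|_1\le36L\rho(s,t)$ for all $s,t$. For every $s,t$, $x\in[-1,1]^d$ and $\epsilon>0$,*

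$$\Pr\Big[\big|\langle(v_s-v_t)-(w_s-w_t),x\rangle\big|>\epsilon\rho(s,t)\Big]\le2\exp\Big(-\frac{\epsilon^2q}{648L}\Big).$$

**Proof:** For each $e$, draw $q$ coordinates with probabilities given by the absolute entries of $b_e$. All draws are independent. Let $\tilde b_e$ be the average of the corresponding standard basis vectors, each multiplied by the sign of that entry. Then $\mathbb E\tilde b_e=b_e$ and $\|\tilde b_e\|_1\le1$.

Set $v_s=\sum_e\phi_e(s)\tilde b_e$, which has at most $2Lq$ non-zero entries. In the expansion of $v_s-v_t$ at most $4L$ coefficients are non-zero, and each is at most $9\rho(s,t)$ in absolute value. This proves the norm bound. It also expresses $\langle v_s-v_t,x\rangle$ as a sum of at most $4Lq$ independent terms, each bounded by $9\rho(s,t)/q$ in absolute value. The mean of the sum is $\langle w_s-w_t,x\rangle$, and Hoeffding's inequality gives the claim. ■

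**Proof of Theorem 1(a):** Let $W$ have radius $\gamma$ on the sample. Take $\epsilon=\gamma/2$ and $q=\lceil2592L\ln(4nc)/\gamma^2\rceil$. With probability at least $1/2$, every example $(x,y)$ and every $s\ne y$ satisfy

$$\langle v_y-v_s,x\rangle\ \ge\ \frac\gamma2\rho(y,s)\ \ge\ \frac{\gamma}{72L}\|v_y-v_s\|_1 .$$

The middle term is positive, so $v_y\ne v_s$. ■

The distribution of $V$ does not depend on the examples, so Theorem 5 also covers non-separable data. Take any $W$, any data distribution and any $\delta\in(0,1)$, and replace $\ln(4nc)$ above by $\ln(2c/\delta)$. Averaging over $V$ gives a model with $O(\log^2c\,\log(c/\delta)/\gamma^2)$ features per class. Its error is at most $\delta$ plus the probability that $W$ fails to have radius $\gamma$.

### 3.3 Keeping the radius

The loss of $\log c$ in the radius arises because independent samples do not cancel in $\ell_1$. To reduce it, we round all columns together at each scale and use Eq. (1) with a large $K$. Rounding is Lipschitz only up to an additive error, and the next lemma removes that error.

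**Lemma 6** *For each integer $j$, let $F_j$ map the classes into a fixed normed space, with*

$$\|F_j(z)-F_j(z')\|\le\rho(z,z')+2^j\qquad\text{for all } z,z' .$$

*Let $K\ge2$ and $j(r)=\lfloor\log r\rfloor$, and define*

$$\widehat F(s)=\frac1{\ln K}\int_0^\infty\Big(F_{j(r)}\big(z_r(s)\big)-F_{j(r)}\big(z_{Kr}(s)\big)\Big)\frac{dr}r . \tag{2}$$

*Then $\|\widehat F(s)-\widehat F(t)\|\le\Gamma\rho(s,t)$ for all $s,t$, where $\Gamma=1+18L/\ln K$.*

**Proof:** The integrand vanishes for small and for large $r$, so $\widehat F$ is well defined. Write $\rho=\rho(s,t)$ and $Z=Z_{s,t}$. We bound $\ln K\cdot\|\widehat F(s)-\widehat F(t)\|$ by splitting the integral at $\rho/K$.

For $r\le\rho/K$ we treat $s$ and $t$ separately. Since $\rho(z_r(s),z_{Kr}(s))\le(K+1)r$, the bracket in Eq. (2) has norm at most $(K+2)r\le2Kr$. The two classes together contribute at most $4\rho$.

For $r>\rho/K$ we regroup the four terms into two differences:

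$$\big\|F_{j(r)}(z_r(s))-F_{j(r)}(z_r(t))\big\|\le(\rho+3r)\,I[r\in Z],$$

$$\big\|F_{j(r)}(z_{Kr}(s))-F_{j(r)}(z_{Kr}(t))\big\|\le(\rho+2Kr+r)\,I[Kr\in Z]\le4Kr\,I[Kr\in Z].$$

The first bound is at most $\rho\,I[r\le\rho]+4r\,I[r\in Z]$. Its integral against $dr/r$ over $r>\rho/K$ is at most $\rho\ln K+4|Z|$. The integral of the second is at most $4|Z|$.

By Lemma 3 the total is at most $\rho\ln K+(16L+4)\rho\le\Gamma\rho\ln K$. ■

**Theorem 7** *Let $W$ be any model, let $x_1,\dots,x_n\in[-1,1]^d$, and let $0<\epsilon\le1$ and $2\le K\le c$. There is a model $V$ with $O(K\log^3c\,\log(nc)/\epsilon^2)$ features per class such that, for all $s,t,i$,*

$$\|v_s-v_t\|_1\le2\Gamma\rho(s,t),\qquad\big|\langle(v_s-v_t)-(w_s-w_t),x_i\rangle\big|\le\epsilon\rho(s,t).$$

*Here $\Gamma=1+18L/\ln K=O(\log c/\log K)$.*

**Proof:** Call $j$ *active for $s$* if $z_r(s)\ne z_{Kr}(s)$ for some $r$ with $j(r)=j$. For such an $r$, the class $z=z_{Kr}(s)\in\Lambda(s)$ satisfies $r<\rho(s,z)\le Kr$. Hence at most $L(\log K+2)$ integers are active for $s$. Let $\mathcal J$ be the set of integers active for some class, and put

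$$\epsilon'=\epsilon/\Gamma,\qquad q=\Big\lceil\frac{3}{\epsilon'^2}\ln\big(4|\mathcal J|c^2(n+1)\big)\Big\rceil=O\big(\Gamma^2\log(nc)/\epsilon^2\big).$$

For $j\notin\mathcal J$ let $G_j(z)=w_z$. For $j\in\mathcal J$ let $\eta_j=2^j/q$, draw $\theta_j$ uniformly from $[0,1)^d$, and round coordinatewise:

$$G_j(z)=\eta_j\big\lfloor w_z/\eta_j+\theta_j\big\rfloor .$$

The same shift $\theta_j$ is used for all classes.

Fix $j\in\mathcal J$ and two classes $z,z'$. The coordinates of $G_j(z)-G_j(z')$ are independent. If a coordinate of $w_z-w_{z'}$ equals $a\eta_j$, the corresponding rounded difference equals $\lfloor a\rfloor\eta_j$ or $\lceil a\rceil\eta_j$ and has mean $a\eta_j$. It therefore deviates from its mean by at most $\eta_j$, and its variance is at most $|a|\eta_j^2$. The variances sum to at most $\eta_j\rho(z,z')$. By Bernstein's inequality, for each $x\in[-1,1]^d$,

$$\big|\langle G_j(z)-G_j(z')-(w_z-w_{z'}),x\rangle\big|\le\epsilon'\big(\rho(z,z')+2^j\big), \tag{3}$$

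except with probability at most

$$2\exp\Big(-\frac{\epsilon'^2(\rho(z,z')+2^j)}{3\eta_j}\Big)\le2e^{-\epsilon'^2q/3}.$$

With probability at least $1/2$, Eq. (3) holds for all $j,z,z'$, both for $x=x_1,\dots,x_n$ and for $x=\operatorname{sign}(w_z-w_{z'})$. Fix such an outcome. Rounding is monotone in each coordinate, so the last choice of $x$ gives

$$\|G_j(z)-G_j(z')\|_1\le2\big(\rho(z,z')+2^j\big). \tag{4}$$

Define $v_s=\widehat G(s)$ by Eq. (2). Lemma 6, applied to $G_j/2$, gives the norm bound. By Eq. (1) and linearity, applying Eq. (2) to the maps $z\mapsto G_j(z)-w_z$ produces $v_s-(w_s-w_1)$. So Lemma 6, applied to the real valued maps $z\mapsto\langle G_j(z)-w_z,x_i\rangle/\epsilon'$, gives the error bound $\epsilon'\Gamma\rho(s,t)=\epsilon\rho(s,t)$.

It remains to count features. The column $v_s$ is a linear combination of vectors $G_j(z)-G_j(z')$, where $(j,z,z')=(j(r),z_r(s),z_{Kr}(s))$ and $j$ is active for $s$. The pair $(z,z')$ changes fewer than $2L$ times, so there are at most $L(\log K+4)$ such triples.

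Each triple has $\rho(z,z')\le(K+1)2^{j+1}$, so by Eq. (4) its vector has $\ell_1$ norm at most $8K2^j$. The entries of that vector are multiples of $2^j/q$, so at most $8Kq$ of them are non-zero. The total is at most $8KqL(\log K+4)=O(K\log^3c\,\log(nc)/\epsilon^2)$. ■

**Proof of Theorem 1(b):** Apply Theorem 7 with $\epsilon=\gamma/2$ to a model of radius $\gamma$. Every example $(x,y)$ and every $s\ne y$ then satisfy $\langle v_y-v_s,x\rangle\ge\frac\gamma2\rho(y,s)\ge\frac{\gamma}{4\Gamma}\|v_y-v_s\|_1$, and the middle term is positive. ■

### 3.4 Dimension reduction

A map has distortion $D$ if, after rescaling, it multiplies every distance by a factor in $[1,D]$.

**Corollary 8** *For $1\le D\le\log c$, any $c$ points of $\ell_1^d$ embed with distortion $O(D)$ into $\ell_1^m$, where $m=O(c^{1/D}\log^5c)$.*

**Proof:** Take the points as the columns of $W$. Apply Theorem 7 with $K=c^{1/D}$, $\epsilon=1/2$, and the vectors $\operatorname{sign}(w_s-w_t)$ as inputs. We obtain $k$-sparse vectors, with $k=O(c^{1/D}\log^4c)$, such that

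$$\tfrac12\rho(s,t)\le\|v_s-v_t\|_1\le O(D)\,\rho(s,t).$$

Send each coordinate to one of $8k$ buckets, uniformly and independently, and add the entries within each bucket. Do this $T=\lceil16\ln c\rceil$ times independently, concatenate the results, and divide by $T$. This linear map never increases the $\ell_1$ norm.

A difference $v_s-v_t$ has at most $2k$ non-zero entries. In one repetition, the fraction of its norm carried by entries that share a bucket with no other non-zero entry has mean at least $3/4$. By Hoeffding's inequality, the average of these fractions is below $1/2$ with probability at most $e^{-T/8}\le c^{-2}$. So some choice of buckets keeps half the norm of every difference. The dimension is $8kT$. ■

## 4 Multi Class Sparsification Algorithm

The proofs give the procedure in Alg. 1. Its first step is a linear program. By rescaling, this program is feasible exactly when the sample is $\gamma$-robust.

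---
**Algorithm 1** Finding an individually sparse model

**Input:** a $\gamma$-robust sample, the value $\gamma$, and optionally $K$

1. Find $W$ with $\langle w_{y_i}-w_s,x_i\rangle\ge\max\{1,\gamma\|w_{y_i}-w_s\|_1\}$ for all $i$ and all $s\ne y_i$.
2. Draw orderings of the distinct columns until $|\Lambda(s)|\le L$ for all $s$.
3. Draw $V$ as in the proof of Theorem 1(a), or of Theorem 1(b) if $K$ is given.
4. Return $V$ if it has the promised sparsity and radius. Otherwise repeat step 3.
---

Each random step succeeds with probability at least $1/2$. Each integral is a sum of polynomially many explicit terms. After the linear program, the expected number of operations is therefore polynomial in $n,c,d$ and $1/\gamma$, where we count real arithmetic, logarithms, roundings and random draws as operations.

## 5 Worst case study

We now prove Theorem 2. The task in our sample is to locate the point at which a sequence changes from positive to negative. Throughout this section $\gamma\le\gamma_0$ and $n\ge(c/\gamma)^3$.

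### 5.1 The sample

Let $N=c-1$ and number the classes $0,\dots,N$. The features form blocks $B_1,\dots,B_N$, each of size $M=\lceil4\ln n/\gamma^2\rceil$, so $d=NM$. Write $\mathbf 1_j$ for the indicator of $B_j$, and $\bar x_j=\langle x,\mathbf 1_j\rangle/M$ for the mean of $x$ on that block. The robust model is

$$w_s=(\mathbf 1_1+\dots+\mathbf 1_s)/M .$$

Since $\rho(s,t)=|s-t|$, it has radius $\gamma$ at $(x,y)$ exactly when two conditions hold. For each $s<y$, the average of $\bar x_{s+1},\dots,\bar x_y$ is at least $\gamma$. For each $s>y$, the average of $\bar x_{y+1},\dots,\bar x_s$ is at most $-\gamma$.

We first choose noise patterns that $W$ barely detects, using two known results. For $u\in\mathbb R^d$ and $\beta>0$ define

$$\|u\|_{(\beta)}=\min\{\|u'\|_1+\beta\|u''\|_2:\ u=u'+u''\}.$$

- There is an absolute constant $A\ge1$ such that, for $u\ne0$ and $\xi$ uniform in $\{\pm1\}^d$, we have $\Pr[\langle u,\xi\rangle>\|u\|_{(\beta)}/A]\ge e^{-A\beta^2}/A$ [Montgomery-Smith, 1990].
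- For any distribution on $\mathbb R^d$ and $0<p\le1/2$, with probability at least $3/4$, a set of $O((d/p)\log(1/p))$ independent draws meets every open halfspace of probability at least $p$ [Blumer *et al.*, 1989].

Set $\beta^2=\ln n/(8A)$. We take $\gamma_0$ small enough for the next lemma and so that $(16+10A)\gamma_0\le1/8$.

**Lemma 9** *There is a set $\Xi\subseteq\{\pm1\}^d$ of at most $n/(8N)$ vectors such that $|\bar\xi_j|\le\gamma$ for all $\xi\in\Xi$ and all $j$, and $\|u\|_{(\beta)}\le A\max_{\xi\in\Xi}|\langle u,\xi\rangle|$ for all $u$.*

**Proof:** Draw $\lfloor n/(8N)\rfloor$ uniform sign vectors. Each block mean exceeds $\gamma$ in absolute value with probability at most $2n^{-2}$, so the first property fails with probability at most $1/(4n)$.

Each halfspace $\{\xi:\langle u,\xi\rangle>\|u\|_{(\beta)}/A\}$ with $u\ne0$ has probability at least $n^{-1/8}/A$. Thus $O(dn^{1/8}\log n)$ draws meet all of them with probability at least $3/4$. Since $Nd\le5(c/\gamma)^2\ln n\le5n^{2/3}\ln n$, we have this many draws once $n$ exceeds an absolute constant. Taking $\gamma_0$ small ensures that it does. ■

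The sample has two kinds of examples.

*Balancing examples.* Split $\{1,\dots,N\}$ recursively into a left and a right part whose sizes differ by at most one. Consider each of the $N-1$ sets $P=\{s+1,\dots,t\}$ that are split, with left part $P'$ and right part $P''$. We include two examples that are constant on blocks:

- The first has label $t$. It equals $-1/4$ on $P'$, $1$ on the other blocks $j\le t$, and $-1$ on the blocks $j>t$.
- The second has label $s$. It equals $1/4$ on $P''$, $-1$ on the other blocks $j>s$, and $1$ on the blocks $j\le s$.

Each part contains at most two thirds of $P$. So $W$ has radius $\frac13-\frac23\cdot\frac14=\frac16\ge\gamma$ at these examples.

*Probing examples.* Let $\mathcal T$ consist of $\Xi$, the inputs of the balancing examples, and the prefix vectors $\mathbf 1_1+\dots+\mathbf 1_l$ for $0\le l\le N$. For every $j$, every $\xi\in\mathcal T$ and all $a,b\in\{\pm1\}$, we include

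$$x^{j,\xi,a,b}=\frac12\sum_{l<j}\mathbf 1_l-\frac12\sum_{l>j}\mathbf 1_l+a\gamma\mathbf 1_j+\frac b4\big(\xi-\bar\xi_j\mathbf 1_j\big).$$

Its label is $j$ if $a=1$, and $j-1$ if $a=-1$. Its entries lie in $[-1,1]$. Its block means are at least $1/4$ before block $j$, equal to $a\gamma$ on block $j$, and at most $-1/4$ after it. So $W$ has radius $\gamma$ here too.

The number of examples is at most $4N|\mathcal T|+2N\le14N^2+n/2\le n$.

### 5.2 Structure of a consistent model

Let $V$ be consistent and $k$-sparse, and put $m_j=\langle v_j-v_{j-1},\mathbf 1_j\rangle$.

**Lemma 10** *All $m_j$ are positive. Rescale $V$ so that $\sum_jm_j=1$, and let $u_j=(v_j-v_{j-1})/m_j$ and $\lambda=\max_jm_j$. Then*

*(i) $|\langle u_j,\xi\rangle-\bar\xi_j|\le4\gamma$ for all $\xi\in\mathcal T$;*

*(ii) $\lambda\le(c/2)^{-0.15}$;*

*(iii) $u_j=u_j'+u_j''$, where $\|u_j'\|_1\le5A\gamma$ and $\|u_j''\|_2\le5A\gamma/\beta$.*

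**Proof:** The vector $v_j-v_{j-1}$ has positive inner product with $x^{j,\xi,1,b}$ and negative inner product with $x^{j,\xi,-1,-b}$. Subtracting gives

$$2\gamma m_j+\frac b2\big(\langle v_j-v_{j-1},\xi\rangle-m_j\bar\xi_j\big)>0\qquad\text{for } b=\pm1 .$$

This proves $m_j>0$ and (i).

Write $m(P)=\sum_{j\in P}m_j$, and let $x$ be the first balancing example of $P=\{s+1,\dots,t\}$. By consistency and (i),

$$0<\langle v_t-v_s,x\rangle\le m(P'')-\tfrac14m(P')+4\gamma\,m(P).$$

Hence $m(P')\le\frac45(1+4\gamma)m(P)\le0.9\,m(P)$. The second balancing example gives the same bound for $P''$. Every singleton is reached after at least $\lfloor\log N\rfloor\ge\log(c/2)$ splits, and $0.9<2^{-0.15}$. This proves (ii).

Finally, (i) gives $|\langle u_j,\xi\rangle|\le5\gamma$ for $\xi\in\Xi$, so Lemma 9 gives (iii). ■

We now join the columns of $V$ into a curve. Let $\tau_j=m_1+\dots+m_j$, and let $f:[0,1]\to\mathbb R^d$ be piecewise linear with $f(\tau_j)=v_j$. Its derivative on $(\tau_{j-1},\tau_j)$ is $u_j$. Each point $f(\tau)$ has at most $2k$ non-zero entries.

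Give every feature of $B_j$ the *position* $\tau_j$. For an interval $Q$, let $\chi_Q$ be the indicator of the features whose position lies in $Q$. For any interval $J=(a,b]\subseteq[0,1]$,

$$\Big|\langle f(b)-f(a),\chi_Q\rangle-|J\cap Q|\Big|\le8\gamma|J|+2\lambda . \tag{5}$$

To see this, note that $\chi_Q$ is a difference of two prefix vectors. By Lemma 10(i), $\langle u_j,\chi_Q\rangle$ is within $8\gamma$ of $I[\tau_j\in Q]$. For $\tau\in(\tau_{j-1},\tau_j]$, this indicator equals $I[\tau\in Q]$ unless $\tau$ lies within $\lambda$ to the left of an endpoint of $Q$. Integrating over $J$ gives Eq. (5).

### 5.3 Number of features

**Proof of Theorem 2(c):** Let $S$ be the support of $u_j$ inside $B_j$. The entries of $u_j$ on $S$ sum to 1, so those of $u_j''$ sum to at least $1-5A\gamma\ge1/2$. By the Cauchy–Schwarz inequality,

$$|S|\ge\frac{\beta^2}{100A^2\gamma^2}=\Omega(\log n/\gamma^2). \tag{6}$$

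Every feature in $S$ is a non-zero row of $V$, and the $N$ blocks are disjoint. ■

For part (a), we show that a typical column must divide its features among $\Omega(\log c)$ scales, while the squared errors made at these scales add up. Each of the two effects costs a factor $\log c$.

**Proof of Theorem 2(a):** Let $\mathcal R$ be the set of powers of two in $[32\lambda,1/4]$, and let $H=|\mathcal R|\ge\log(1/\lambda)-7$. By Lemma 10(ii), $H\ge0.1\log c$ once $c$ exceeds an absolute constant. For smaller $c$ the claim follows from Eq. (6), because $|S|\le2k$.

Let $g:\mathbb R\to\mathbb R^d$ be continuous, with derivative $u_j''$ on $(\tau_{j-1},\tau_j)$ and derivative zero outside $[0,1]$. For any curve $h$, write $\Delta_rh(\tau)=h(\tau+r)-2h(\tau)+h(\tau-r)$. Define

$$E(r)=\frac1{r^2}\int_{\mathbb R}\|g(\tau+r)-g(\tau)\|_2^2\,d\tau .$$

Jensen's inequality gives $E(r)\le\int\|g'\|_2^2\le25A^2\gamma^2/\beta^2$. The parallelogram law gives $E(r)-E(2r)=\frac1{4r^2}\int_{\mathbb R}\|\Delta_rg\|_2^2$. Summing over $\mathcal R$, we get

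$$\sum_{r\in\mathcal R}\int_{1/4}^{3/4}\frac{\|\Delta_rg(\tau)\|_2^2}{4r^2}\,d\tau\le\frac{25A^2\gamma^2}{\beta^2}. \tag{7}$$

Next we bound each term from below. Fix $r\in\mathcal R$ and $\tau\in[1/4,3/4]$, and let $Q=(\tau+r/4,\tau+3r/4]$. Applying Eq. (5) to $(\tau,\tau+r]$ and to $(\tau-r,\tau]$ yields

$$\langle\Delta_rf(\tau),\chi_Q\rangle\ge r/2-16\gamma r-4\lambda .$$

Let $S_r(\tau)$ be the set of features with position in $Q$ at which $\Delta_rf(\tau)$ is non-zero. By Lemma 10(iii), $\|\Delta_rf(\tau)-\Delta_rg(\tau)\|_1\le10A\gamma r$. The entries of $\Delta_rg(\tau)$ on $S_r(\tau)$ therefore sum to at least

$$r/2-(16+10A)\gamma r-4\lambda\ge r/4 .$$

In particular $S_r(\tau)$ is not empty, and

$$\|\Delta_rg(\tau)\|_2^2\ge\frac{r^2}{16|S_r(\tau)|}. \tag{8}$$

It remains to show that these sets are small on average. Let $\nu_r(\tau)$ count the features in the support of $f(\tau)$ whose position is at a distance in $[r/4,2r)$ from $\tau$. A given distance lies in this range for at most three powers of two $r$. Hence $\sum_r\nu_r(\tau)\le6k$ for every $\tau\in[0,1]$.

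Every point of $Q$ is at such a distance from each of $\tau-r$, $\tau$ and $\tau+r$. It follows that $|S_r(\tau)|\le\nu_r(\tau-r)+\nu_r(\tau)+\nu_r(\tau+r)$, and so

$$\sum_{r\in\mathcal R}\int_{1/4}^{3/4}|S_r(\tau)|\,d\tau\le3\int_0^1\sum_r\nu_r(\tau)\,d\tau\le18k .$$

By the Cauchy–Schwarz inequality,

$$\sum_{r\in\mathcal R}\int_{1/4}^{3/4}\frac{d\tau}{|S_r(\tau)|}\ge\frac{(H/2)^2}{18k}.$$

Combining this with Eq. (7) and Eq. (8) gives

$$\frac1{64}\cdot\frac{H^2}{72k}\le\frac{25A^2\gamma^2}{\beta^2}.$$

Since $H\ge0.1\log c$ and $\beta^2=\ln n/(8A)$, we obtain $k=\Omega(\log^2c\,\log n/\gamma^2)$. ■

### 5.4 Loss of robustness

A large radius forces the curve $f$ to be short. Sparsity forces it to be long, because weight placed on a feature must usually be removed again.

**Proof of Theorem 2(b):** Suppose that $V$ has radius $\gamma/D$ on the sample. The two probing inputs for $j$ with $\xi=0$ differ by $2\gamma\mathbf 1_j$. Adding their radius conditions for the classes $j-1$ and $j$ gives $2\gamma m_j\ge2(\gamma/D)\|v_j-v_{j-1}\|_1$. Thus $\|u_j\|_1\le D$, and $f$ has $\ell_1$ length at most $D$.

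For $J=(a,b]$ write $f[J]=f(b)-f(a)$. Partition $(0,1]$ into $(8k)^i$ equal intervals, and let $T_i$ be the sum of $\|f[J]\|_1$ over them. Then $T_i\le D$ for every $i$. Lemma 10(i), applied to the all-ones vector, gives $T_0\ge1-4\gamma\ge1/4$. We claim that

$$T_{i+1}\ge T_i+\tfrac14\qquad\text{whenever }(8k)^{-(i+1)}\ge8\lambda . \tag{9}$$

Let $J$ be an interval of level $i$, and let $S$ be the support of $f[J]$, so that $|S|\le4k$. Consider the $8k$ subintervals $J'$ of $J$ at level $i+1$. On the coordinates in $S$, the norms of the vectors $f[J']$ sum to at least $\|f[J]\|_1$, by the triangle inequality.

At least half of the subintervals contain the position of no feature in $S$. For each such $J'$, the norm of $f[J']$ outside $S$ is at least

$$\langle f[J'],\chi_{J'}\rangle\ge(1-8\gamma)|J'|-2\lambda\ge|J'|/2 ,$$

by Eq. (5). Hence $\sum_{J'}\|f[J']\|_1\ge\|f[J]\|_1+|J|/4$. Summing over $J$ proves Eq. (9).

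Let $i^*$ be the least positive integer with $(8k)^{-i^*}<8\lambda$. Then $D\ge T_{i^*-1}\ge i^*/4$. By Lemma 10(ii), $(8k)^{i^*}>c^{0.15}/9$. Since $8k\ge8$, this implies $(8k)^{3i^*}\ge c^{0.15}$. Therefore $D\ge\log c/(80\log(8k))$. ■

## 6 Conclusions and Future Work

For bounded inputs, a sample that a linear model classifies robustly against $\ell_\infty$ noise always has an individually sparse consistent model. That model can be found by a linear program followed by randomized rounding. For $\gamma\le\gamma_0$ and $n\ge(c/\gamma)^3$, the worst case number of features per class is $\Theta(\log^2c\,\log n/\gamma^2)$. In the same regime, and for $k_0^2\le k\le c$, the radius that can be guaranteed with $k$ features per class is $\Theta(\gamma\log k/\log c)$.

Several questions remain. Our lower bound requires consistency with the whole sample, and fewer features may suffice if a constant fraction of errors is allowed. For dimension reduction in $\ell_1$ at a large constant distortion $D$, the exponent of $c$ lies between the orders $1/D^2$ and $1/D$. Theorem 2(b) does not close this gap, because an embedding may introduce new features. Finally, we have not shown that minimizing a fixed mixed norm attains the sparsity of Theorem 1, and it would be useful to find a convex regularizer that does.
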